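# When Does Variance Reduction Need Normalization? The Exact Complexity of Unnormalized Methods under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized SGD with momentum variance reduction is optimal for smooth nonconvex optimization when the gradient noise has a bounded $p$-th moment and its increments have a bounded $q$-th moment, with $p,q\in(1,2]$. For $p=q=2$, the normalization can be removed at no cost. We determine the cost for all other exponents. Consider gradient steps with predetermined stepsizes and any linear gradient estimator that is exact in the absence of noise. This class contains SGD, SVRG, SARAH, PAGE and STORM, with arbitrary schedules. We find its sample complexity in all problem parameters, up to constants depending on $p$ and $q$. Writing $p',q'$ for the conjugate exponents, the power of $1/\varepsilon$ is the median of $p'$, $3p'q'/(p'+q')$ and $2p'$, and plain STORM attains it. Thus, the optimal power survives the removal of normalization exactly when $p=q=2$ or $p\le 2q/(q+1)$. When $q\le 2p/(p+1)$, no method in the class improves on the power attained by SGD. The lower bound uses a new hard instance, which stores the effect of rare large samples irreversibly in the function value.

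## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d}F(x),\qquad F(x):=\mathbb E_{\xi}[f(x,\xi)],$$
where $F$ is smooth, possibly nonconvex, and accessible through sample gradients. The task is to produce $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$ from few samples.

Fradin et al. (2025) describe heavy-tailed noise by two indices: $p$ for the sample gradients, and $q$ for their differences at two points. They prove that the optimal complexity has order $\varepsilon^{-\max\{p',\,2+p'/q\}}$, where $p'=p/(p-1)$. Their optimal method, NSGD-MVR, forms an estimate $g_t$ that is linear in the sample gradients and then moves along $-g_t/\|g_t\|$. This division is its only nonlinear operation. Their Appendix I shows that for $p=q=2$, moving along $-g_t$ works equally well. This suggests the following question.

> *For which tail indices can the normalization be removed, and how much is lost for the others?*

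One might expect the loss to grow as the tails become heavier. We show that a polynomial loss appears as soon as either index drops below $2$, but disappears again once the gradient tails are heavy enough.

### 1.1 Our Contributions

Let $\kappa:=(1/p'+1/q')^{-1}\ge1$. For initial gap $\Delta$, smoothness $L$, noise level $\sigma$ and similarity constant $\delta$, define
$$N_\star:=\frac{L\Delta}{\varepsilon^2}+\Big(\frac\sigma\varepsilon\Big)^{p'}+\min\left\{\Big(\frac{\sigma\sqrt{L\Delta}}{\varepsilon^2}\Big)^{p'},\ \Big(\frac{\sigma\delta\Delta}{\varepsilon^3}\Big)^{\kappa}\right\}.\tag{1}$$

- **A lower bound for the whole class.** Every unnormalized method (Definition 2.1) needs $\Omega(N_\star)$ samples. The stepsizes, batch sizes and estimator weights are arbitrary, and the bound holds even for the best iterate.

- **A matching upper bound.** Plain STORM needs $O(N_\star)$ samples, without clipping, a bounded domain or bounded gradients. To our knowledge, this is its first guarantee under infinite variance. For $p=4/3$ and $q=2$, it improves the known unnormalized rate from $\varepsilon^{-8}$ to $\varepsilon^{-4}$, which is optimal among all algorithms.

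- **The price of removing normalization.** We compute the loss for every $(p,q)$. There are three regimes, separated by $p'/q'=1/2$ and $p'/q'=2$.

**Table 1.** Power of $1/\varepsilon$ in the sample complexity. The last four columns are values of $(p,q)$.

| Method | Normalized? | Power | $(2,\frac43)$ | $(\frac32,\frac32)$ | $(\frac32,2)$ | $(\frac43,2)$ |
|---|---|---|---|---|---|---|
| Minibatch SGD (Fatkhullin et al., 2025) | no | $2p'$ | 4 | 6 | 6 | 8 |
| **SGD-MVR (Theorem 4.2)** | no | $\operatorname{med}\{p',3\kappa,2p'\}$ | 4 | 4.5 | 3.6 | 4 |
| **Lower bound (Theorem 3.1)** | no | $\operatorname{med}\{p',3\kappa,2p'\}$ | 4 | 4.5 | 3.6 | 4 |
| NSGD-MVR (Fradin et al., 2025) | yes | $\max\{p',2+p'/q\}$ | 3.5 | 4 | 3.5 | 4 |

### 1.2 Related Works

**Optimal rates under heavy tails:** Without assumptions on gradient differences, the optimal rate is $\varepsilon^{-2-p'}$. It is attained by clipping (Zhang et al., 2020) or by normalization (Hübler et al., 2025; Liu and Zhou, 2025). Liu et al. (2023) and He et al. (2026) obtain faster rates through variance reduction, and Fradin et al. (2025) settle the two-index problem for zero-respecting algorithms. Jiang (2026) extends their lower bound to all randomized algorithms and attains it without knowing the indices. All these methods clip or normalize.

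**Methods without clipping or normalization:** Fatkhullin et al. (2025) prove $O(\varepsilon^{-2p'})$ bounds for SGD and minibatch SGD. They also give a lower bound for SGD with polynomial stepsizes under Hölder smoothness. Liu (2026) analyzes SGD through fractional moments of the mean squared gradient norm, and we use a criterion of the same kind. Yamada et al. (2026) treat SGD with momentum. These works do not use same-sample differences.

**Algorithm-specific lower bounds:** Drori and Shamir (2020) construct bounded-variance instances on which SGD sees a large gradient at every iterate because the noise cancels the descent. We borrow this principle. Our additions are a mechanism that prevents an estimator from undoing the effect of a sample, and an argument that covers all linear estimators at once.

## 2 Notation and Assumptions

**Notation.** Norms are Euclidean, $y_+:=\max\{y,0\}$, and $r':=r/(r-1)$. We fix $p,q\in(1,2]$, $\Delta,L,\sigma>0$ and $\delta\ge0$, and start from $x_0=0$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $p$ and $q$. The noise is $z(x,\xi):=\nabla f(x,\xi)-\nabla F(x)$.

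We use the assumptions of Fradin et al. (2025).

**Assumption 2.1 (Bounded gap).** $F(x_0)-\inf F\le\Delta$.

**Assumption 2.2 (Smoothness).** $\nabla F$ is $L$-Lipschitz.

**Assumption 2.3 ($p$-th central moment).** For all $x$, $\mathbb E z(x,\xi)=0$ and $\mathbb E\|z(x,\xi)\|^p\le\sigma^p$.

**Assumption 2.4 ($(q,\delta)$-similarity).** For all $x,y$, $\mathbb E\|z(x,\xi)-z(y,\xi)\|^q\le\delta^q\|x-y\|^q$.

Their $q$-weak average smoothness condition is $\mathbb E\|\nabla f(x,\xi)-\nabla f(y,\xi)\|^q\le\bar L^q\|x-y\|^q$. It implies Assumptions 2.2 and 2.4 with $L=\bar L$ and $\delta=2\bar L$, and follows from them with $\bar L=L+\delta$. Our results therefore also hold under that condition, with $L$ and $\delta$ replaced by $\bar L$ in (1).

**Definition 2.1 (Unnormalized method).** A method with budget $N\ge1$ fixes stepsizes $\gamma_0,\dots,\gamma_{N-1}>0$. It runs for $T$ rounds and draws at most $N$ independent samples. Sample $\xi_i$ is drawn in round $\tau(i)$ and may be evaluated at any of $x_0,\dots,x_{\tau(i)}$. For $0\le t<T$, the update is
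$$x_{t+1}=x_t-\gamma_tg_t,\qquad g_t=\sum_{i,s}a_{t,i,s}\nabla f(x_s,\xi_i).$$
The real weights $a_{t,i,s}$ vanish unless $s\le\tau(i)\le t$, and satisfy
$$\sum_i a_{t,i,s}=\mathbf 1\{s=t\}.\tag{2}$$
The quantities $T,\tau,a$ may be random, but are independent of the samples. All these choices may depend on $\Delta,L,\sigma,\delta,p,q,\varepsilon$. The output is one of $x_0,\dots,x_T$, selected by any rule.

Condition (2) says that $g_t=\nabla F(x_t)$ when there is no noise. It forces a new sample in every round, so $T\le N$.

With predetermined stepsizes, the class includes minibatch SGD and the online forms of SVRG (Johnson and Zhang, 2013), SARAH (Nguyen et al., 2017), nested SVRG (Zhou et al., 2018), STORM (Cutkosky and Orabona, 2019) and PAGE (Li et al., 2021). The estimator of NSGD-MVR also satisfies (2). That method lies outside the class only because its stepsize is $\gamma/\|g_t\|$.

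## 3 Lower Complexity Bounds

The usual zero-chain argument (Arjevani et al., 2023) hides descent directions from the algorithm. It applies equally to normalized methods, so it cannot detect the loss we want to measure. Our main instance leaves a descent direction in plain view and uses the noise to keep the method from reaching its end.

**Theorem 3.1.** *There is $c=c(p,q)>0$ with the following property. Let $0<\varepsilon\le\sqrt{L\Delta/8}$. For every unnormalized method with budget $N\le cN_\star$, there is a problem satisfying Assumptions 2.1–2.4 on which*
$$\mathbb P\Big(\min_{0\le t\le T}\|\nabla F(x_t)\|\ge4\varepsilon\Big)\ge\frac12 .$$
*In particular, every output rule has $\mathbb E\|\nabla F(\hat x)\|\ge2\varepsilon$.*

The proof is in Appendices A and B. Informally, one coordinate slides down a constant slope and acts as a clock. By itself, it would soon exhaust the gap $\Delta$. The remaining coordinates form *ratchets*, in which a one-sided spring pushes a variable up a hill and onto a plateau. Since the spring cannot pull, no later correction brings the variable down. A large sample that drives one ratchet onto its plateau restores a constant fraction of the gap.

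We divide the clock into short cells and let each cell have its own noise direction. By (2), the samples drawn in a cell must carry a fixed total weight in that direction. If there are too few samples, ratchets engage often enough to sustain the descent until the budget runs out.

**Remark 3.1.** Taking $\delta$ large gives the lower bound $\Omega\big(L\Delta/\varepsilon^2+(\sigma\sqrt{L\Delta}/\varepsilon^2)^{p'}\big)$ under Assumptions 2.1–2.3 alone. Hence no predetermined schedule of stepsizes and batch sizes improves the rate $\varepsilon^{-2p'}$ of SGD.

## 4 An Optimal Unnormalized Method

The lower bound is attained by STORM with constant parameters, which Fradin et al. (2025) call SGD-MVR.

> **Algorithm 1: SGD-MVR**
>
> **Input:** $x_0$, horizon $T$, stepsize $\gamma>0$, momentum parameter $\alpha\in(0,1]$.
>
> 1. Let $g_0$ be the average of $T$ sample gradients at $x_0$, and set $x_1=x_0-\gamma g_0$.
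> 2. For $t=1,\dots,T-1$, draw $\xi_t$ and set
> $$g_t=(1-\alpha)\big(g_{t-1}-\nabla f(x_{t-1},\xi_t)\big)+\nabla f(x_t,\xi_t),\qquad x_{t+1}=x_t-\gamma g_t .$$
>
> **Output:** $\hat x$ chosen uniformly from $x_0,\dots,x_{T-1}$.

### 4.1 Convergence Analysis

Without normalization, a large error causes a long step, which in turn enlarges the next error. The usual Lyapunov function contains the squared error and may have infinite expectation. We instead treat the whole error trajectory as one vector in $\mathbb R^{Td}$ and bound its first moment.

**Theorem 4.1.** *Under Assumptions 2.1–2.4, suppose that*
$$\gamma\le\frac1{2L},\qquad \frac1T\le\alpha\le1,\qquad 12q'(1-\alpha)\gamma\delta T^{1/q}\le\sqrt{\alpha T}.\tag{3}$$
*Then Algorithm 1 satisfies*
$$\mathbb E\|\nabla F(\hat x)\|\le\mathbb E\Big[\Big(\frac1T\sum_{t<T}\|\nabla F(x_t)\|^2\Big)^{1/2}\Big]\le\sqrt{\frac{8\Delta}{\gamma T}}+\frac{8\sigma\sqrt{\alpha T}}{T^{1/p'}}.\tag{4}$$
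*For $\alpha=1$, Assumption 2.4 is not needed.*

**Theorem 4.2.** *Under Assumptions 2.1–2.4, let $0<\varepsilon\le\sqrt{L\Delta/8}$ and $\gamma=32\Delta/(\varepsilon^2T)$. Each of the following choices gives $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$.*

*(a) Take*
$$T=\left\lceil\max\Big\{\frac{64L\Delta}{\varepsilon^2},\Big(\frac{16\sigma}{\varepsilon}\Big)^{p'},\Big(\frac{6144\,q'\sigma\delta\Delta}{\varepsilon^3}\Big)^{\kappa}\Big\}\right\rceil,\qquad \alpha=\min\Big\{1,\frac1T\Big(\frac{\varepsilon T^{1/p'}}{16\sigma}\Big)^2\Big\}.$$

*(b) Take $T=\lceil64L\Delta/\varepsilon^2\rceil$ and $\alpha=1$, and replace each sample by a minibatch of size $b=\lceil(32\sigma\sqrt T/\varepsilon)^{p'}/T\rceil$.*

*The cheaper choice uses $O(N_\star)$ samples. Consequently, the sample complexity of unnormalized methods is $\Theta(N_\star)$.*

Choice (b) recovers the known rate of minibatch SGD. The proofs for this section are in Appendix C.

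### 4.2 Discussion of the Obtained Results

Put
$$D:=\frac{L\Delta}{\varepsilon^2},\qquad B:=\Big(\frac\sigma\varepsilon\Big)^{p'},\qquad M:=\frac{\delta\Delta}{\varepsilon^2}B^{-1/q'} .$$
Here $B$ is the cost of one $\varepsilon$-accurate gradient estimate, and $M$ can be read as the number of times variance reduction must renew that estimate. Suppose that $B\ge1$ and that $D$ exceeds a large enough constant. The first line below is the result of Fradin et al. (2025, Sections 3–4) and Jiang (2026, Theorems 1 and 3). The second is (1) rewritten.
$$\begin{aligned}\text{all methods:}&\quad\Theta\big(D+B+B\min\{D,\ M\}\big),\\ \text{unnormalized methods:}&\quad\Theta\big(D+B+B\min\{D^{p'/2},\ M^{\kappa}\}\big).\end{aligned}\tag{5}$$
Normalization thus leaves the cost of one estimate unchanged. Its benefit is that the total cost grows linearly in the number of estimates. When one estimate lasts for the whole run, there is nothing to gain.

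**Corollary 4.1.** *Fix $\Delta,L,\sigma,\delta>0$, let $\varepsilon\to0$, and put $\nu:=p'/q'$. The power of $1/\varepsilon$ for unnormalized methods is as follows.*

| Regime | Power | Excess over the optimal power |
|---|---|---|
| $\nu\le1/2$, that is, $q\le 2p/(p+1)$ | $2p'$ | $p'-2+\nu$ |
| $1/2\le\nu\le2$ | $3\kappa$ | $(\kappa-1)(2-\nu)$ |
| $\nu\ge2$, that is, $p\le 2q/(q+1)$ | $p'$ | $0$ |

*The excess vanishes if and only if $p=q=2$ or $p\le2q/(q+1)$.*

The lower bound concerns exactly the class of Definition 2.1. It makes no claim about clipping, adaptive stepsizes, or updates that violate (2), such as heavy-ball momentum.

## Appendix A. The Worst-Case Function

The unscaled instance depends on $N$, the stepsizes and a parameter $V\ge1$. It does not depend on the estimator.

### A.1 The Clock and Its Cells

Set $u_t:=\sum_{s<t}\gamma_s$ for $0\le t\le N$. Define $h:\mathbb R\to\mathbb R$ by $h(0)=0$ and
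$$h'(u):=\begin{cases}\cos\big(2\pi(u-u_t)/\gamma_t\big),&\text{if }u\in[u_t,u_{t+1}]\text{ and }\gamma_t>1,\\1,&\text{otherwise.}\end{cases}$$
Then $|h'|\le1$, the derivative $h'$ is $2\pi$-Lipschitz, and
$$h'(u_t)=1,\qquad h(u_{t+1})-h(u_t)=\gamma_t\mathbf 1\{\gamma_t\le1\}.\tag{6}$$

Let $t_0:=0$. Let $t_{l+1}$ be the first $t\le N$ with $u_t\ge u_{t_l}+1$, as long as one exists. *Cell $k$* consists of the rounds $t_{3k}\le t<t_{3k+3}$. Let $K$ be the number of complete cells, and let $k(t)$ be the number of cells with $t_{3k+3}\le t$.

Between $t_l$ and $t_{l+1}$, all stepsizes except the last sum to less than $1$, and the last step adds at most $1$ to $h$. An incomplete final group adds less than $1$. Hence
$$h(u_t)\le6\,(k(t)+1).\tag{7}$$

Let $\psi(y)$ equal $0$ for $y\le0$, $3y^2-2y^3$ on $[0,1]$, and $1$ for $y\ge1$. Then $0\le\psi'\le3/2$ and $\psi'$ is $6$-Lipschitz. To cell $k$ we attach the bump
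$$\beta_k(u):=\psi(u-u_{t_{3k+1}}+1)-\psi(u-u_{t_{3k+2}})\in[0,1].$$
It equals $1$ on $[u_{t_{3k+1}},u_{t_{3k+2}}]$. Its support is $[u_{t_{3k+1}}-1,\ u_{t_{3k+2}}+1]$, which lies in $[u_{t_{3k}},u_{t_{3k+3}}]$.

### A.2 The Objective

A point $x$ consists of a clock coordinate $u$ and ratchets $(w_{jk},v_{jk})$, for $1\le j\le4N^2$ and $0\le k<K$. Define the hill $\phi(v):=V^2\psi(v/V)$ and the stored energy
$$A(x):=15V^2+\sum_{j,k}\Big[\tfrac12(w_{jk}-v_{jk})_+^2+\phi(v_{jk})\Big].$$
The objective is a version of $A-h$ that is bounded below:
$$F(x):=A(x)\,\chi\Big(\frac{h(u)}{A(x)}\Big),\qquad \chi(r):=\begin{cases}1-r,&r\le1/2,\\ \frac14+(1-r)_+^2,&r\ge1/2.\end{cases}$$

**Lemma A.1 (Properties of the objective).** *We have $F(0)-\inf F\le15V^2$, and $\nabla F$ is $60$-Lipschitz. Wherever $h\le A/2$, we have $\nabla F=\nabla A-\nabla h$.*

*Proof.* The first claim follows from $F\ge0$ and $F(0)=15V^2$. With $r=h/A$,
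$$\nabla F=\big(\chi(r)-r\chi'(r)\big)\nabla A+\chi'(r)\nabla h ,$$
which gives the last claim.

Both coefficients in this formula are bounded by $1$ in absolute value. As functions of $r$, they are $2$-Lipschitz, and locally constant outside $[1/2,1]$. The function $A$ is nonnegative and $8$-smooth, so $\|\nabla A\|\le4\sqrt A$. Since $A\ge15$, it follows that $\|\nabla A\|+\|\nabla h\|\le4.5\sqrt A$. When $r\in[1/2,1]$,
$$\|\nabla r\|=\frac{\|\nabla h-r\nabla A\|}{A}\le\frac{4.5}{\sqrt A}.$$
The local Lipschitz constant of $\nabla F$ is therefore at most $8+2\pi+2(4.5)^2<60$ everywhere. ∎

### A.3 The Sample Functions

A sample is an independent pair $\xi=(J,j)$. The label $j$ is uniform on $\{1,\dots,4N^2\}$. The amplitude $J$ is symmetric, with
$$|J|=\min\Big\{\frac{1440}{VU},\frac{24N}{V}\Big\},\qquad U\text{ uniform on }(0,1).$$
We set
$$f(x,\xi):=F(x)-JZ_j(x),\qquad Z_j(x):=\sum_k\beta_k(u)\sin w_{jk}.$$
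Then $\mathbb Ef(x,\xi)=F(x)$. Let $C:=12000\max\{p',q'\}$.

**Lemma A.2 (Properties of the noise).** *Assumptions 2.3 and 2.4 hold with constants $CN^{1/p'}/V$ and $CN^{1/q'}/V$, respectively.*

*Proof.* The supports of the bumps have disjoint interiors. Hence $\|\nabla Z_j\|\le3/2$, and $\nabla Z_j$ is Lipschitz with constant at most $6+3/2<8$. For $r>1$,
$$\mathbb E|J|^r\le\int_0^{24N/V}ry^{r-1}\frac{1440}{Vy}\,dy=r'\,\frac{1440}{V}\Big(\frac{24N}{V}\Big)^{r-1}.$$
Thus $(\mathbb E|J|^r)^{1/r}\le1440\,r'N^{1/r'}/V$. Apply this with $r=p$ and $r=q$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 The Trajectory

Condition on $T$, $\tau$ and the weights. Write $\xi_i=(J_i,j_i)$ and define
$$\rho_{ik}(t):=\sum_sa_{t,i,s}\,\beta_k(u_s).$$
These numbers are deterministic. By (2),
$$\sum_i\rho_{ik}(t)=\beta_k(u_t).\tag{8}$$

When the labels $j_i$ are distinct, define a reference trajectory $\tilde x_t$ as follows. Its clock coordinate is $u_t$. Ratchet $(j_i,k)$ starts at $(0,0)$ and evolves by
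$$\begin{aligned}w_{t+1}&=w_t+\gamma_t\big[J_i\rho_{ik}(t)-(w_t-v_t)_+\big],\\ v_{t+1}&=v_t+\gamma_t\big[(w_t-v_t)_+-\phi'(v_t)\big].\end{aligned}\tag{9}$$
All other ratchets stay at $(0,0)$.

**Lemma B.1.** *Suppose that the labels are distinct and $h(u_t)\le A(\tilde x_t)/2$ for all $t\le T$. Then $x_t=\tilde x_t$ and $\|\nabla F(x_t)\|\ge1$ for all $t\le T$.*

*Proof.* Suppose $x_s=\tilde x_s$ for all $s\le t$. Since $\rho_{ik}$ vanishes before round $\tau(i)$, the ratchets with label $j_i$ are at zero at every point where $\xi_i$ is evaluated. Let $\mathsf e_{jk}$ be the unit vector of $w_{jk}$. For $s\le\tau(i)\le t$, we obtain
$$\nabla f(x_s,\xi_i)=\nabla F(x_s)-J_i\sum_k\beta_k(u_s)\mathsf e_{j_ik}.$$
By (2) and Lemma A.1,
$$g_t=\nabla A(x_t)-\nabla h(u_t)-\sum_{i,k}J_i\rho_{ik}(t)\,\mathsf e_{j_ik}.$$
Together with $h'(u_t)=1$, this gives $x_{t+1}=\tilde x_{t+1}$ and completes the induction. The clock coordinate of each $\nabla F(x_t)$ is $-1$. ∎

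### B.2 Engaging a Ratchet

Fix a cell $k$ with $t_{3k+3}\le T$. Put $G:=u_{t_{3k+2}}-u_{t_{3k+1}}\ge1$ and $H:=u_{t_{3k+3}}-u_{t_{3k+2}}\ge1$. Define the *influence* of sample $i$ on this cell by
$$m_{ik}:=\frac1{GH}\sum_{t=t_{3k+2}}^{t_{3k+3}-1}\gamma_tS_{ik}(t),\qquad S_{ik}(t):=\sum_{s<t}\gamma_s\rho_{ik}(s).$$

**Lemma B.2.**

*(a) We have $\sum_im_{ik}\ge1$, and $m_{ik}=0$ unless sample $i$ is drawn in cell $k$.*

*(b) If $J_im_{ik}\ge12V$, then the solution of (9) satisfies $\phi(v_t)=V^2$ for all $t_{3k+3}\le t\le T$.*

*Proof.* (a) For $t\ge t_{3k+2}$, identity (8) gives $\sum_iS_{ik}(t)=\sum_{s<t}\gamma_s\beta_k(u_s)\ge G$. Hence $\sum_im_{ik}\ge1$. A sample drawn before the cell is evaluated only where $\beta_k=0$. A sample drawn after it has no weight in any $g_t$ with $t<t_{3k+3}$.

(b) If $v_t\ge V$, then $\phi'(v_t)=0$, so $v_{t+1}\ge v_t$. It therefore suffices to prove $v_{t_{3k+3}}\ge V$. Suppose not. Then $v_t<V$ for every $t\le t_{3k+3}$. Define
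$$P_t:=\sum_{s<t}\gamma_s(w_s-v_s)_+,\qquad Q_t:=\sum_{s<t}\gamma_s\phi'(v_s).$$
Summing (9) gives $w_t=J_iS_{ik}(t)-P_t$ and $v_t=P_t-Q_t$. Therefore
$$w_t-v_t=J_iS_{ik}(t)-Q_t-2v_t.\tag{10}$$

The ratchet is at zero in every round $s$ with $u_s\le u_{t_{3k+1}}-1$, and $0\le\phi'\le1.5V$. Thus, for $t\ge t_{3k+1}$,
$$Q_t\le1.5V\,(u_t-u_{t_{3k+1}}+1).\tag{11}$$
For $t_{3k+2}\le t<t_{3k+3}$ we have $u_t<u_{t_{3k+2}}+1$, so $Q_t\le1.5V(G+2)\le4.5VG$. Keeping only these rounds in $P_{t_{3k+3}}$ and using (10), we get
$$P_{t_{3k+3}}\ge GH\,J_im_{ik}-H(4.5VG+2V)\ge5.5\,VGH.$$
On the other hand, (11) gives
$$P_{t_{3k+3}}=v_{t_{3k+3}}+Q_{t_{3k+3}}<V+1.5V(G+H+1)\le5.5\,VGH.$$
This is a contradiction. ∎

**Lemma B.3.** *If $V^2\ge60$, then with probability at least $1/2$ we have $\|\nabla F(x_t)\|\ge1$ for all $t\le T$.*

*Proof.* Consider the cells completed by time $T$. Let $X_k$ be the indicator that some sample drawn in cell $k$ has $J_im_{ik}\ge12V$. These indicators are independent, since they depend on disjoint sets of samples.

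Call a cell *light* if at most $N/V^2$ samples are drawn in it. At most $V^2$ cells are not light.

In a light cell, the samples with $m_{ik}<V^2/(2N)$ have total influence at most $1/2$. By Lemma B.2(a), the remaining samples have total influence at least $1/2$. For each of them, $12V/m_{ik}\le24N/V$, so
$$\mathbb P(J_im_{ik}\ge12V)=\frac12\min\Big\{1,\frac{120\,m_{ik}}{V^2}\Big\}.$$
These probabilities sum to at least $\frac12\min\{1,60/V^2\}=30/V^2$. Consequently,
$$\mathbb P(X_k=1)\ge1-e^{-30/V^2}\ge\frac{20}{V^2},\qquad \mathbb Ee^{-X_k}\le e^{-20(1-1/e)/V^2}\le e^{-12/V^2}.$$

The products of $e^{12/V^2-X_k}$ over successive light cells thus form a nonnegative supermartingale starting at $1$. By the maximal inequality, with probability at least $1-e^{-2}$ they never exceed $e^2$. On this event, for every $t\le T$,
$$V^2\sum_{k<k(t)}X_k\ge12\big(k(t)-V^2\big)-2V^2.$$
The labels are distinct with probability at least $7/8$. When both events hold, Lemma B.2(b) and (7) give
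$$A(\tilde x_t)\ge15V^2+V^2\sum_{k<k(t)}X_k\ge V^2+12k(t)\ge2h(u_t).$$
Lemma B.1 now applies. The total failure probability is at most $e^{-2}+1/8<1/2$. This holds for every value of $T,\tau,a$, and hence unconditionally. ∎

### B.3 Proof of Theorem 3.1

**Step 1:** *Rescaling.* Given $V\ge1$, put $\eta:=4\varepsilon$ and $\lambda:=\Delta/(15V^2\eta)$. Build $f$ for the stepsizes $\gamma_t\eta/\lambda$, and set
$$f^\star(x,\xi):=\eta\lambda f(x/\lambda,\xi).$$
When the method runs on $f^\star$, the points $x_t/\lambda$ follow the same method on $f$ with these rescaled stepsizes. Gradient norms are multiplied by $4\varepsilon$, and the gap is at most $\Delta$.

Since $\eta/\lambda=240V^2\varepsilon^2/\Delta$, Lemmas A.1 and A.2 show that Assumptions 2.2–2.4 hold whenever
$$120V\varepsilon\le\sqrt{L\Delta},\qquad \frac{4C\varepsilon N^{1/p'}}{V}\le\sigma,\qquad \frac{240\,C\varepsilon^2VN^{1/q'}}{\Delta}\le\delta.\tag{12}$$

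**Step 2:** *The first term of (1).* Suppose $N\le L\Delta/(120\varepsilon)^2$. Take $V=\sqrt N$ and replace $J$ by $0$. Only the first condition in (12) is then needed, and it holds. By (6), $h(u_t)\le N\le A/2$. All ratchets therefore stay at zero, and every iterate has gradient norm $4\varepsilon$.

**Step 3:** *The second term of (1).* Suppose $N\le(\sigma/(8\varepsilon))^{p'}$. We use a Bernoulli quadratic as in Fradin et al. (2025, Lemma C.1). On $\mathbb R$, let
$$f(x,\xi)=\frac L2x^2-\frac{\eta\xi}{\theta}x,\qquad \xi\sim\operatorname{Ber}(\theta),\qquad\theta=\frac1{2N}.$$
The gap is $8\varepsilon^2/L\le\Delta$. The noise does not depend on $x$, and its $p$-th moment is at most $2\eta^p\theta^{1-p}=(8\varepsilon N^{1/p'})^p\le\sigma^p$. With probability at least $1/2$, all samples are zero. Every iterate then equals $0$, where the gradient norm is $4\varepsilon$.

**Step 4:** *The third term of (1).* Suppose
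$$N\le\min\left\{\Big(\frac{\sigma\sqrt{L\Delta}}{480\,C\varepsilon^2}\Big)^{p'},\ \Big(\frac{\sigma\delta\Delta}{960\,C^2\varepsilon^3}\Big)^\kappa\right\}.\tag{13}$$
By Step 3, we may assume $N>(\sigma/(8\varepsilon))^{p'}$. Choose $V:=4C\varepsilon N^{1/p'}/\sigma$. Then $V>C/2>\sqrt{60}$, and the second condition in (12) is an equality. Because $1/p'+1/q'=1/\kappa$, the other two conditions are exactly the two bounds in (13). Lemma B.3 gives the conclusion.

If $c(p,q)$ is small enough, every $N\le cN_\star$ falls under Step 2, 3 or 4. ∎

## Appendix C. Missing Proofs in Section 4

### C.1 Proof of Theorem 4.1

Let $e_t:=g_t-\nabla F(x_t)$. Write $\mathbf e$, $\mathbf g$ and $\mathbf G$ for the vectors in $\mathbb R^{Td}$ that stack $e_t$, $g_t$ and $\nabla F(x_t)$ over $0\le t<T$. They are integrable, by induction on $t$ from Assumptions 2.2 and 2.3.

**Step 1:** *A pathwise descent inequality.* As in Li et al. (2021), smoothness and $\gamma L\le1/2$ give
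$$F(x_{t+1})\le F(x_t)-\frac\gamma2\|\nabla F(x_t)\|^2-\frac\gamma4\|g_t\|^2+\frac\gamma2\|e_t\|^2.$$
Summing yields $\|\mathbf G\|^2+\frac12\|\mathbf g\|^2\le2\Delta/\gamma+\|\mathbf e\|^2$. With $R:=\sqrt{2\Delta/\gamma}+\|\mathbf e\|$, we obtain
$$\|\mathbf G\|\le R,\qquad\|\mathbf g\|\le2R.\tag{14}$$

**Step 2:** *Decomposing the error trajectory.* Put $z_t:=z(x_t,\xi_t)$ and $d_t:=z(x_t,\xi_t)-z(x_{t-1},\xi_t)$. Then
$$e_t=(1-\alpha)e_{t-1}+\alpha z_t+(1-\alpha)d_t.$$
Let $\Pi_s:\mathbb R^d\to\mathbb R^{Td}$ be the linear map whose $t$-th block is $(1-\alpha)^{t-s}y$ for $t\ge s$, and zero for $t<s$. It is deterministic and satisfies $\|\Pi_sy\|\le\|y\|/\sqrt\alpha$. Unrolling the recursion gives $\mathbf e=\mathbf e^{(1)}+\mathbf e^{(2)}$, where
$$\mathbf e^{(1)}:=\Pi_0e_0+\alpha\sum_{s=1}^{T-1}\Pi_sz_s,\qquad \mathbf e^{(2)}:=(1-\alpha)\sum_{s=1}^{T-1}\Pi_sd_s.$$

**Step 3:** *Bounding the two parts.* Each initial sample enters $e_0$ with weight $1/T\le\alpha$. Hence $\mathbf e^{(1)}$ is a sum of at most $2T$ martingale differences, each with $p$-th moment at most $(\sigma\sqrt\alpha)^p$. Lemma D.1 and Jensen's inequality give
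$$\mathbb E\|\mathbf e^{(1)}\|\le4\sigma\sqrt\alpha\,T^{1/p}.$$
Given the past, $d_s$ has mean zero and $q$-th moment at most $(\delta\gamma\|g_{s-1}\|)^q$. Lemma D.2, Hölder's inequality and (3) give
$$\mathbb E\|\mathbf e^{(2)}\|\le\frac{3q'(1-\alpha)\delta\gamma}{\sqrt\alpha}\,\mathbb E\Big[\Big(\sum_{t<T}\|g_t\|^q\Big)^{1/q}\Big]\le\frac{3q'(1-\alpha)\delta\gamma T^{1/q}}{\sqrt{\alpha T}}\,\mathbb E\|\mathbf g\|\le\frac14\mathbb E\|\mathbf g\|.$$
If $\alpha=1$, then $\mathbf e^{(2)}=0$ and Assumption 2.4 is not used.

**Step 4:** *Conclusion.* Combining Step 3 with (14),
$$\mathbb ER\le\sqrt{2\Delta/\gamma}+4\sigma\sqrt\alpha\,T^{1/p}+\tfrac12\mathbb ER.$$
Since $\mathbb ER$ is finite, we may rearrange. Dividing by $\sqrt T$ and using $\|\mathbf G\|\le R$ proves the second inequality in (4). The first is the Cauchy–Schwarz inequality. ∎

### C.2 Proof of Theorem 4.2

In both cases, $\gamma\le1/(2L)$ and the first term of (4) equals $\varepsilon/2$.

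For (a), the bound $T\ge(16\sigma/\varepsilon)^{p'}$ ensures $\alpha\ge1/T$. The choice of $\alpha$ makes the second term of (4) at most $\varepsilon/2$. The last condition in (3) is trivial when $\alpha=1$. Otherwise, it follows from
$$\frac{384\,q'\delta\Delta}{\varepsilon^2T^{1/q'}}\le\frac{\varepsilon T^{1/p'}}{16\sigma},$$
which is equivalent to $T\ge(6144\,q'\sigma\delta\Delta/\varepsilon^3)^\kappa$. The method uses at most $2T$ samples.

For (b), Lemma D.1 shows that a minibatch satisfies Assumption 2.3 with constant $2\sigma b^{-1/p'}$. The second term of (4) is then at most $16\sigma\sqrt T(bT)^{-1/p'}\le\varepsilon/2$. The method uses at most
$$2bT\le2T+2\big(32\sigma\sqrt T/\varepsilon\big)^{p'}$$
samples, where $T\le65L\Delta/\varepsilon^2$.

The smaller of the two counts is $O(N_\star)$. Both methods satisfy (2), by induction on $t$, so Theorem 3.1 gives the matching lower bound. ∎

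### C.3 Proof of Corollary 4.1

Since $p'\ge2$, the power of $1/\varepsilon$ in (1) is $\max\{p',\min\{2p',3\kappa\}\}$. The identity $\kappa=p'/(1+\nu)$ gives the three regimes. By (5), the optimal power is $p'+(2-\nu)_+$. Subtracting, and using $3\kappa=p'+\kappa(2-\nu)$, gives the stated excesses. Finally, $p'-2+\nu>0$, and $\kappa=1$ holds only for $p=q=2$. ∎

## Appendix D. Technical Lemmas

**Lemma D.1 (von Bahr–Esseen inequality; Hübler et al., 2025, Lemma 10).** *Let $r\in[1,2]$, and let $Y_1,\dots,Y_n$ be martingale differences in a Euclidean space with finite $r$-th moments. Then $\mathbb E\|\sum_jY_j\|^r\le2\sum_j\mathbb E\|Y_j\|^r$.*

The next lemma follows from the stopping argument of Lenglart (1977).

**Lemma D.2.** *Let $Y_1,\dots,Y_n$ be Euclidean martingale differences for a filtration $(\mathcal F_j)$. Suppose $\mathbb E[\|Y_j\|^q\mid\mathcal F_{j-1}]\le c_j^q$, where $c_j\ge0$ is $\mathcal F_{j-1}$-measurable. With $W:=(\sum_jc_j^q)^{1/q}$, we have $\mathbb E\|\sum_jY_j\|\le3q'\,\mathbb EW$.*

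*Proof.* Fix $y>0$. The indicators $I_j:=\mathbf 1\{\sum_{l\le j}c_l^q\le y^q\}$ are predictable. They all equal $1$ on $\{W\le y\}$, and $\sum_jI_jc_j^q\le\min\{W,y\}^q$. Apply Markov's inequality and Lemma D.1 to $\sum_jI_jY_j$ to get
$$\mathbb P\Big(\Big\|\sum_jY_j\Big\|>y\Big)\le\mathbb P(W>y)+2y^{-q}\,\mathbb E\big[\min\{W,y\}^q\big].$$
Now integrate over $y>0$. Since $\int_0^\infty y^{-q}\min\{W,y\}^q\,dy=q'W$, the result is at most $(1+2q')\mathbb EW\le3q'\,\mathbb EW$. ∎
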